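# Dynamic Content Caching by Skipping Overflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamic content caching problem of Koley and Singh. There are $N$ contents of equal size, requested and updated according to independent Poisson processes. A cache that holds $M$ of them pays a fixed cost per fetch and an ageing cost proportional to the age-of-version of each copy it serves. We ask how much the cache could save by occasionally exceeding its capacity. We show that overflowing for a fraction $\delta$ of the time, by any amount, saves at most a fraction $\delta$ of the optimal average cost, and that this is tight. The proof makes an overflowing policy feasible by simulating it and skipping its overflows. Using this conversion, we compute a feasible randomized policy within a factor $1+\varepsilon$ of the optimum, for every capacity and all rates, in $O(N\log N)+2^{\mathrm{poly}(1/\varepsilon)}$ arithmetic operations. We also show that keeping the best fixed set of contents costs at most $(1+\sqrt5)/2$ times the optimum, and that this constant is sharp. The overflow and fixed-set bounds extend to contents of different sizes.

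## I. Introduction

Content distribution networks keep copies of news feeds, listings and posts close to their users. The originals keep changing at a central server, so a cached copy loses value with time. A local cache must therefore decide both when to refresh a copy and which copy to give up when it needs room.

Without a limit on space, these decisions separate across contents and have a closed form. The literature has imposed the limit in three ways.

1. *Average constraint:* the mean number of cached contents is at most $M$.
2. *Probabilistic constraint:* the number exceeds $M$ for at most a fraction $\delta$ of the time.
3. *Hard constraint:* the number never exceeds $M$.

Koley and Singh [1] adopt the hard constraint because a physical cache cannot run a policy that overflows. This raises the question of how different the last two problems are. A small $\delta$ limits neither the number of overflows nor their depth, and an eviction that repairs even a very short overflow can cost a full fetch later.

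We show that the two optimal costs nevertheless differ by a factor of at most $1-\delta$. This freedom to overflow then lets us approximate the hard constrained problem to any accuracy.

### A. Related Work

Abolhassani et al. [2] introduce the age-of-version (AoV) cost. They impose a probabilistic constraint and meet it by keeping the mean occupancy below the capacity. Dehghan et al. [3] similarly use spare space to make overflows of timer-based caches unlikely. The optimal refresh threshold for one permanently cached content is found in [4, Theorem 2], and learning under an average constraint is studied in [5].

Koley and Singh [1] treat the hard constrained problem as a restless multi-armed bandit (RMAB), prove indexability, and find in simulations that the Whittle index policy is close to a lower bound. They add waiting costs in [6]. The classical guarantee for index policies is asymptotic and needs a global stability condition [7]. General RMABs are PSPACE-hard [8], and constant factor approximations are known for special classes [9]. We know of no earlier approximation scheme for the problem of [1].

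Kenyon et al. [10] give an approximation scheme for data broadcast with a bounded number of channels and bounded costs. Kleinberg and Immorlica [11] give one for recharging bandits. In both problems the state evolves deterministically. We borrow three devices from [10]: a pigeonhole separation of scales, an enumeration of the share given to the minor items, and the concatenation of random windows of a good policy. Here the state is random, the capacity and rates are arbitrary, and a discarded content returns only when it is requested.

Steering a real system by a simulated one is used by Hong et al. [12] to obtain asymptotic optimality for RMABs. Watching a Markov process only while it is in a given set is also classical. Our conversion combines these ideas with a pathwise comparison of costs.

### B. Our Contribution

1. We convert any policy that overflows, and possibly prefetches, into a feasible one (Theorem 2). The optimal costs $V_\delta$ and $\hat V$ under the probabilistic and hard constraints satisfy $(1-\delta)\hat V\le V_\delta\le\hat V$ (Corollary 3).
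2. We determine the worst-case value of eviction. A fixed set of contents is optimal when contents never change. With updates, it loses at most the golden ratio, and no smaller constant is valid (Theorem 4).
3. For contents of equal size, we give an approximation scheme whose running time is near-linear in $N$ at each fixed accuracy (Theorem 5). Its dependence on the accuracy is far too large for practical use.

## II. System Model

We use the model of [1]. A base station (BS) caches $M$ of the $N$ contents hosted by a server. We call an uncached content a *hole*, and write $K=N-M$.

*Content and request dynamics:* Content $n$ is updated at rate $\lambda_n\ge0$ and requested at rate $r_n=\beta p_n>0$. All these processes are independent and Poisson. The BS does not see the updates.

*Actions:* A *feasible* policy acts only at request epochs. If the requested content is cached, the BS serves its copy or replaces it by a fresh one. Otherwise the BS fetches and serves it, and then discards it or stores it in place of another content. Policies are non-anticipating and may use a private random seed.

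*Fetching and ageing costs:* We take the fetching cost $c_f$ as the unit of cost. Serving a copy fetched $\tau$ time units ago costs $c_a\lambda_n\tau$ in expectation. We call $\tau$ its *age*, and put
$$\gamma_n=\sqrt{r_nc_a\lambda_n/2}.$$
Content $n$ is *active* at time $t$ if a request arriving at $t$ would be served from the cache. Since requests are Poisson, the expected cost on $[0,T]$ is the expectation of
$$C(T)=\#\{\text{fetches in }[0,T]\}+\sum_n\int_0^T2\gamma_n^2\,\tau_n(t)\,\mathbb 1_{\{n\text{ active at }t\}}\,dt. \tag{1}$$

### A. The Optimal Content Fetching and Caching Problem

An *instance* $\mathcal I$ consists of $M$ and the pairs $(r_n,\gamma_n)$. Its optimal cost is
$$\hat V(\mathcal I)=\inf_{\pi\text{ feasible}}\ \limsup_{T\to\infty}\frac{\mathbb E_\pi C(T)}{T}.$$
The input has $1\le M<N$. Auxiliary instances may have $M=0$ or $M=N$.

We write $\mathcal I\le\mathcal I'$ if the instances have the same $N$ and $M$, and $r_n\le r_n'$ and $\gamma_n\le\gamma_n'$ for all $n$. The instance $s\mathcal I$ has all $r_n$ and $\gamma_n$ multiplied by $s$. This is a change of time unit, so $\hat V(s\mathcal I)=s\hat V(\mathcal I)$.

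*The probabilistic constraint:* A *virtual policy* may cache any number of contents. It may discard at any time, and may fetch at any time at unit cost, even without a request (a *prefetch*). Its initial cache and ages are arbitrary and may depend on its seed. Its cache *fits* when it has at least $K$ holes. Let $G(T)$ be the time in $[0,T]$ during which it fits.

For $0\le\delta<1$, let $V_\delta$ be the infimum of the average cost over virtual policies with
$$\liminf_{T\to\infty}\mathbb E G(T)/T\ge1-\delta .$$
A *run* of length $L$ is a virtual policy restricted to $[0,L]$.

## III. Single Content Problem

We omit the index $n$ in this section. For $0<y\le1$ define
$$g(y)=ry+\frac{\gamma^2(1-y)^2}{ry},$$
and let $g(0)\in\{0,\infty\}$ be its limit at $0$. The *timer rule* with parameter $y$ serves each copy until age $(1-y)/(ry)$, discards it, and caches a fresh copy at the next request. If $\gamma=0$ we also allow $y=0$, which keeps the copy forever.

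**Lemma 1.**

(a) *Fix a policy of finite average cost and a sequence of horizons tending to infinity. Suppose the content's expected cost per unit time converges to $c$, and the expected fraction of time it is inactive converges to $y$. Then its fetching rate converges to $ry$, and $c\ge g(y)$.*

(b) *In steady state, the timer rule costs $g(y)$ per unit time and leaves the content uncached with probability $y$.*

(c) *The function $g$ is convex and is minimized at $y^*=\gamma/\sqrt{r^2+\gamma^2}$. Its minimum $\theta$ satisfies*
$$\frac{2r\gamma}{r+2\gamma}\le\theta=\frac{2r\gamma}{\gamma+\sqrt{r^2+\gamma^2}}\le\min\{r,2\gamma\}.$$

(d) *With $\varphi=(1+\sqrt5)/2$, we have $ry+(1-y)\theta\le\varphi\,g(y)$.*

*Proof.* (a) Under a feasible policy, fetches occur at rate $r$ exactly while the content is inactive. The $F$ fetches in $[0,T]$ cut it into $F+1$ intervals. If the content is active for a total time $S_i$ in the $i$th interval, its ageing cost there is at least $\gamma^2S_i^2$. By Cauchy–Schwarz,
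$$\mathbb E\sum_iS_i^2\ge\frac{(\mathbb E\sum_iS_i)^2}{\mathbb EF+1}.$$
Divide by $T$ and take the limit. (Part (a) is asserted and used only for feasible policies.)

(b) Let $S=(1-y)/(ry)$. A cycle costs $1+\gamma^2S^2$ and has mean length $S+1/r=1/(ry)$, of which $1/r$ is spent uncached.

(c) Expand $g(y)=(r+\gamma^2/r)y+\gamma^2/(ry)-2\gamma^2/r$ and minimize. The bounds follow from $\max\{r,\gamma\}\le\sqrt{r^2+\gamma^2}\le r+\gamma$.

(d) The case $y=0$ is immediate. Otherwise put $a=ry$ and $b=\gamma(1-y)$. By (c), the left side is at most $a+2b$. Since $\varphi-1=1/\varphi$,
$$\varphi\Big(a+\frac{b^2}{a}\Big)-a-2b=\frac{(a-\varphi b)^2}{\varphi a}\ge0.\qquad\blacksquare$$

The timer corresponding to $y^*$ is the refresh threshold $\tau^*$ of [1], [4], and $\theta$ is its cost.

Every sequence of horizons has a subsequence along which the limits in (a) exist for all contents. Holes are inactive, so a feasible policy has $\sum_ny_n\ge K$. Therefore
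$$\bar V:=\min\Big\{\sum_ng_n(y_n):\ y\in[0,1]^N,\ \sum_ny_n\ge K\Big\}\le\hat V. \tag{2}$$

## IV. Multi-content Problem

### A. Skipping the Overflows

**Theorem 2.** *Let $\mathcal I\le\mathcal I'$, and take any run of length $L$ for $\mathcal I'$ with $\mathbb EC(L)<\infty$ and $\mathbb EG(L)>0$. Then Algorithm 1 is a feasible policy for $\mathcal I$ with average cost at most*
$$\frac{N+\mathbb EC(L)}{\mathbb EG(L)}. \tag{3}$$
*Moreover, $\hat V(\mathcal I)$ is the infimum of (3) over all such runs for $\mathcal I$.*

*Remark 1.* The BS simulates the run and passes through each overflow in zero real time. This does no harm for two reasons. Real copies do not age during the skipped time. Also, a simulated fetch that the BS cannot perform pays for one real fetch later.

In the algorithm, a copy of content $n$ fetched by the BS becomes *live* if the virtual cache holds $n$ after that request. It stays live until the run next fetches $n$, discards $n$, or ends.

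**Algorithm 1: Overflow skipping**

1. Start an independent simulation of the run. No real copy is live.
2. While the virtual cache fits, advance the virtual clock with the real clock. Feed the run the real requests, together with dummy requests at rates $r_n'-r_n$. The run is not told which are real.
3. While the virtual cache does not fit, advance the virtual clock alone, with dummy requests at rates $r_n'$.
4. On a real request for content $n$:
   - Serve the real copy if it is live and the run serves this request from its cache. Otherwise fetch.
   - Let the run complete its response, and carry out Step 3 if it applies.
   - If $n$ was in the real cache, keep its latest copy. If not, store the new copy in place of a non-live copy when the new copy is live, and discard it otherwise.
5. When the virtual clock reaches $L$, return to Step 1.

*Proof of Theorem 2.* (a) *Law of the simulation.* The run has finite cost, so its cache changes finitely often. Apply the strong Markov property of the Poisson processes at each switch between Steps 2 and 3. In virtual time, the requests are then independent Poisson processes of rates $r_n'$. Successive simulations are therefore independent copies of the run, and each occupies real time $G(L)$.

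(b) *Feasibility.* The real cache changes only at real requests. When the BS decides what to store, the virtual cache fits, so at most $M$ copies are live, including the new one. If a live new copy needs a place, some copy in the real cache is thus not live. In particular, live copies are never removed.

(c) *Fetching cost.* Cut virtual time at the virtual fetches of $n$ into intervals closed on the left, taking simultaneous events in their order of execution. Consider a real fetch of $n$ that is not at the left end of its interval. The run serves that request from its cache, so it has held $n$ throughout the interval so far. An earlier real fetch in this interval would have left a live copy, and the BS would have served it.

Hence each interval contains at most one real fetch. Summing over $n$, the real fetches exceed the virtual ones by at most $N$.

(d) *Ageing cost.* Whenever $n$ is active in the real system, it is active in the run and the real copy is live. That copy was fetched no earlier than the virtual one. Between any two events, no more real time passes than virtual time. So the real age is at most the virtual age. Since $\gamma_n\le\gamma_n'$, the integral in (1) is at most that of the run.

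By (c) and (d), a cycle costs at most $N+C(L)$. The renewal-reward theorem gives (3). Finally, a feasible policy restricted to $[0,L]$ is a run with $G(L)=L$. Letting $L\to\infty$ proves the last assertion. $\blacksquare$

**Corollary 3.**

(a) *For $0\le\delta<1$, we have $(1-\delta)\hat V\le V_\delta\le\hat V$. In particular, prefetching does not lower the optimal cost.*

(b) *If $\mathcal I\le\mathcal I'\le s\mathcal I$, then $\hat V(\mathcal I)\le\hat V(\mathcal I')\le s\hat V(\mathcal I)$.*

*Proof.* For (a), let $L\to\infty$ in (3), and note that feasible policies are virtual policies. For (b), Theorem 2 shows that $\hat V$ is monotone, and $\hat V(s\mathcal I)=s\hat V(\mathcal I)$. $\blacksquare$

### B. Static Policies

A *static* policy loads a set of $M$ contents and thereafter only refreshes them. By Lemma 1, the best one keeps the $M$ contents with the largest $r_n-\theta_n$ and uses the thresholds $\tau_n^*$. Let $V_S$ be its cost.

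**Theorem 4.** *Every instance satisfies $\hat V\le V_S\le\varphi\bar V\le\varphi\hat V$. The supremum of $V_S/\hat V$ over all instances is $\varphi$.*

*Proof.* Since $r_n\ge\theta_n$ and $K$ is an integer,
$$V_S=\min\Big\{\sum_n\big(r_ny_n+(1-y_n)\theta_n\big):\ y\in[0,1]^N,\ \sum_ny_n\ge K\Big\}.$$
Lemma 1(d) and (2) give the inequalities. Section V-B shows that the constant is sharp. $\blacksquare$

### C. An Approximation Scheme

We count arithmetic operations, comparisons, square roots and integer parts at unit cost.

**Theorem 5.** *For contents of equal size and any $0<\varepsilon<1$, a feasible randomized policy with average cost at most $(1+\varepsilon)\hat V$ can be computed in $O(N\log N)+2^{\mathrm{poly}(1/\varepsilon)}$ operations.*

*Remark 2.* If extra holes are cheap, independent timers suffice. Otherwise, after some contents are set aside, only a bounded number of holes remain to be placed, and only a bounded number of ages need to be planned jointly. Both bounds depend on $\varepsilon$ alone.

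*Proof.* We give the construction here and prove Lemmas 6–10 in the Appendix. Take $\varepsilon$ to be a sufficiently small power of $1/2$. All constants in $O(\cdot)$ are absolute. Choose the time unit so that $V_S=1$. Theorem 4 then gives $1/2\le\bar V\le\hat V\le1$.

By Theorem 2, and after scaling $\varepsilon$ by a constant, it suffices to find a run for some instance $\ge\mathcal I$ with
$$L\ge N/\varepsilon,\qquad \mathbb EC(L)\le(\hat V+O(\varepsilon))L,\qquad \mathbb EG(L)\ge(1-O(\varepsilon))L. \tag{4}$$
Let $\mathcal S=\{n:r_n\le\varepsilon^3\}$. We consider two cases.

**Case I: $|\mathcal S|\ge K+\varepsilon^{-2}$.**

**Lemma 6.** *In Case I, one can compute in $O(N\log(N/\varepsilon))$ operations a timer rule for each content such that, started independently in steady state, these rules satisfy (4).*

**Case II: $|\mathcal S|<K+\varepsilon^{-2}$.**

*Step 1: setting contents aside.* Define
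$$\mathcal N_1=\{n:r_n>1/\varepsilon\},\qquad \mathcal N_0=\{n\notin\mathcal N_1:\ r_n\le\varepsilon^4\text{ or }\gamma_n>r_n/\varepsilon\}.$$
Let $\mathcal N'$ be the set of remaining contents, and let $K'=\max\{K-|\mathcal N_0|,0\}$. For $n\in\mathcal N'$, round $r_n$ up to a power of $1+\varepsilon$. Do the same with $\gamma_n$ if it exceeds $\varepsilon^{40/\varepsilon^2}$. Let $\mathcal I'$ be the instance with these rounded contents and $K'$ holes, and put $V'=\hat V(\mathcal I')$.

**Lemma 7.** *We have $K'\le|\mathcal N'|$ and*
$$\sum_{n\in\mathcal N_1}\theta_n+\sum_{n\in\mathcal N_0}r_n+V'\le\hat V+O(\varepsilon).$$

Until Step 4, all parameters refer to $\mathcal I'$. They satisfy $V'\le3/2$, $\varepsilon^4\le r_n\le2/\varepsilon$ and $\gamma_n\le2r_n/\varepsilon$. There are at most $\varepsilon^{-2}$ distinct request rates. Misses occur at rate at least $K'\varepsilon^4$, and Lemma 1(c) gives $\theta_n\ge\varepsilon\gamma_n/3$. Hence
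$$K'\le2\varepsilon^{-4},\qquad\sum_{n\in\mathcal N'}\gamma_n\le6/\varepsilon. \tag{5}$$

*Step 2: separating time scales.* Consider the intervals $(\varepsilon^{40(i+1)},\varepsilon^{40i}]$ for $0\le i<\varepsilon^{-2}$. By (5), the $\gamma_n$ lying in one of them sum to at most $6\varepsilon$. Call that interval $(\eta',\eta]$, and put $\kappa=\varepsilon^3$. We partition $\mathcal N'$ as follows.

- The *tracked* contents $\mathcal T$ are those with $\gamma_n>\eta$.
- For each request rate $\rho_j$, consider the contents of that rate with $\gamma_n\le\eta'$. If there are at least $\kappa/\eta'$ of them, they form a *pool* $\mathcal P_j$.
- All other contents are *untracked* and form the set $\mathcal Z$.

We call $\mathcal T\cup\mathcal Z$ the *core*. By construction,
$$|\mathcal T|\le\frac{6}{\varepsilon\eta},\qquad|\mathcal Z|\le\frac{7\varepsilon}{\eta'},\qquad\sum_{n\in\mathcal Z}\gamma_n\le7\varepsilon. \tag{6}$$
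For $n\in\mathcal P_j$, set
$$u_n=\gamma_n+\frac{\kappa}{|\mathcal P_j|}\le2\eta',\qquad U_j=\sum_{n\in\mathcal P_j}u_n\ge\kappa .$$

*Step 3: the block problem.* A *frame* has length $H_0=\varepsilon^{-8}/\eta$. A *block* consists of $R=\varepsilon^{-24}$ frames and has length $H=RH_0$. Note that $H\eta'=\varepsilon^8$.

For $n\in\mathcal T$, let $h_n$ be the power of two in $(\varepsilon^2/(2\gamma_n),\varepsilon^2/\gamma_n]$. The *level* $\ell$ of a copy is the number of multiples of $h_n$ passed since it was fresh, capped at $\varepsilon^{-4}$. Its *rounded age* is $\tilde\tau=\max\{\ell-1,0\}h_n$. A copy of age $\tau$ satisfies
$$\min\{\tau,\varepsilon^{-4}h_n\}-2h_n\le\tilde\tau\le\tau. \tag{7}$$

Given integer *quotas* $q_j\in[\kappa H,3H]$, consider the following control problem on one block. Pool contents appear in it only as anonymous *tokens*.

1. There are always exactly $K'$ holes. Each is a core content or a token of some pool.
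2. At the start of a frame, all tokens are retired and all core contents become fresh at no charge. The controller then chooses the holes.
3. Core contents are requested at their own rates. On a hit, the controller fetches at charge $1$ or serves the copy. Serving is charged $(2\gamma_n^2/r_n)\tilde\tau$ for a tracked content and nothing for an untracked one.
4. A core hole is filled at its next request, at charge $1$. A token of pool $j$ expires at rate $\rho_j$, at no charge. After either event, the controller creates a new hole by discarding a core content (possibly the one just fetched) or drawing a new token.
5. On drawing more than $q_j$ tokens of some pool $j$ in the block, the controller *fails*. It pays $\varepsilon^{-4}H$, and the problem ends.

Let $D(q)$ be the infimum of the expected total charge, and define
$$\Phi(q)=\frac{D(q)}H+\sum_j\Big(\frac{q_j}H+\frac{U_j^2H}{q_j}\Big).$$

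**Lemma 8.** $\min_q\Phi(q)\le V'+O(\varepsilon)$.

**Lemma 9.** *In $2^{\mathrm{poly}(1/\varepsilon)}$ operations one can compute, for every $q$, the value $D(q)$ to within $1$ and a controller of expected charge at most $D(q)+1$.*

**Lemma 10.** *If $\Phi(q)\le3$, such a controller yields a run for $\mathcal I'$, of any length $L$ divisible by $H$, with*
$$\mathbb EC(L)\le(\Phi(q)+O(\varepsilon))L,\qquad\mathbb EG(L)\ge(1-O(\varepsilon))L.$$

*Step 4: assembling the run.* Choose $q$ to minimize the computed value of $\Phi$. Lemmas 8 and 9 give $\Phi(q)\le V'+O(\varepsilon)\le3$. Use the run of Lemma 10 on $\mathcal N'$. Never cache the contents of $\mathcal N_0$. On $\mathcal N_1$, use the steady-state timer rules with parameters $y_n^*$.

Whenever the run on $\mathcal N'$ fits, there are at least $|\mathcal N_0|+K'\ge K$ holes in total. Lemma 7 now gives (4).

Apart from Lemma 9, the construction uses only sorting, binary searches and linear passes. These take $O(N\log(N/\varepsilon))+\mathrm{poly}(1/\varepsilon)$ operations. The stated bound follows because $N\log(1/\varepsilon)\le N\log N+\varepsilon^{-1}\log(1/\varepsilon)$. $\blacksquare$

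### D. Contents Having Different Sizes

In the variant of [1], content $n$ has size $d_n$ and fetching cost $d_n$, and a cache fits if its total size is at most $M$.

**Theorem 11.** *With different sizes, Theorem 2 holds with $\sum_nd_n$ in place of $N$. The bounds $(1-\delta)\hat V\le V_\delta\le\hat V$ and $V_S\le\varphi\hat V$ also hold.*

*Proof.* In Step 4 of Algorithm 1, keep exactly the live copies. They fit because the virtual cache does. Parts (c) and (d) of the proof compare costs content by content, so they still apply.

For the static bound, redefine $\gamma_n^2=r_nc_a\lambda_n/(2d_n)$. Content $n$ then costs $d_n$ times as much as a unit content with parameters $(r_n,\gamma_n)$. Fix a feasible policy of finite cost. Choose horizons along which the limits of Lemma 1(a) exist and the time-averaged law of the cached set converges. A set drawn from the limit law fits, and it omits $n$ with probability at most $y_n$. Its expected static cost is therefore at most
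$$\sum_nd_n\big(r_ny_n+(1-y_n)\theta_n\big)\le\varphi\sum_nd_ng_n(y_n).$$
By Lemma 1(a), this is at most $\varphi$ times the cost of the policy. $\blacksquare$

## V. Performance Analysis

In this section we show by exact calculation that the factors $1-\delta$ and $\varphi$ cannot be improved.

### A. Effect of the Overflow Fraction

Let all $\lambda_n=0$, so that caching everything costs nothing in the long run. Alternate between caching everything for time $\delta T$ and following the best static policy for time $(1-\delta)T$. Each switch needs at most $N$ prefetches. Here $g_n(y)=r_ny$, so $V_S=\bar V=\hat V$. Letting $T\to\infty$ and using Corollary 3 gives $V_\delta=(1-\delta)\hat V$.

### B. Comparison with Static Policies

Take $N=M+1$ identical contents with $r=1$ and $\gamma=1/(\varphi M)$. As $M\to\infty$,
$$V_S=1+M\theta\to1+2/\varphi .$$

Now consider the policy that serves every hit and evicts the oldest copy at every miss. Misses form a Poisson process of rate $1$. Each copy stays for a sum of $M$ independent unit exponential times, whose second moment is $M(M+1)$. Hence
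$$\hat V\le1+\gamma^2M(M+1)\to1+\varphi^{-2}.$$
Since $(1+2/\varphi)/(1+\varphi^{-2})=\varphi$, this completes the proof of Theorem 4.

## VI. Conclusion

Under Poisson requests, a cache of dynamic contents can skip the overflows of any policy it simulates (Theorem 2). The probabilistic and hard capacity constraints therefore give the same optimal cost up to the sharp factor $1-\delta$ (Corollary 3). Eviction improves on the best static policy by at most the golden ratio (Theorem 4), and the problem with equal sizes has an approximation scheme (Theorem 5). We have not determined the complexity of the exact problem. It also remains open whether the running time can be polynomial in $1/\varepsilon$, and whether a scheme exists for different sizes.

## Appendix

### A. Proof of Lemma 6

We first solve (2) approximately. For $w\ge0$, the function $g_n(y)-wy$ is minimized on $[0,1]$ at
$$y_n(w)=\begin{cases}\gamma_n\big/\sqrt{\gamma_n^2+r_n(r_n-w)},&w<r_n,\\1,&w\ge r_n.\end{cases}$$
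Write $Y(w)=\sum_ny_n(w)$. Comparison with an optimizer of (2) gives
$$\sum_ng_n(y_n(w))\le\bar V+w\,(Y(w)-K). \tag{8}$$

If $Y(0)\ge K$, take $y=y(0)$. Otherwise note that $Y(\varepsilon^3)\ge|\mathcal S|\ge K$. By bisection, find $w^-<w^+\le w^-+\varepsilon/N$ with $Y(w^-)<K\le Y(w^+)$. Let $y$ be the convex combination of $y(w^-)$ and $y(w^+)$ whose coordinates sum to $K$. In both cases, (8) and convexity give $\sum_ng_n(y_n)\le\bar V+\varepsilon$.

Next we create slack. Increasing $y_n$ by $t$ increases $g_n$ by at most $r_nt$. Raise coordinates in $\mathcal S$, by at most $\varepsilon^{-2}$ in total, until $\sum_ny_n\ge K+\varepsilon^{-2}$. This is possible in Case I and costs at most $\varepsilon$. For the resulting $y$, put
$$z_n=y_n+\varepsilon y_n(1-y_n),\qquad\sigma^2=\sum_ny_n(1-y_n).$$
Then $z_n\le1$ and $g_n(z_n)\le(1+\varepsilon)g_n(y_n)$.

Use independent timer rules with parameters $z_n$. At any time, the number of holes has mean at least $K+\varepsilon^{-2}+\varepsilon\sigma^2$ and variance at most $2\sigma^2$. By Chebyshev's inequality, the cache fails to fit with probability at most
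$$\frac{2\sigma^2}{(\varepsilon^{-2}+\varepsilon\sigma^2)^2}\le\frac\varepsilon2 .$$
Lemma 1(b) and (2) now give (4). $\blacksquare$

### B. Proof of Lemma 7

Take a feasible policy of cost at most $\hat V+\varepsilon\le2$, with limits $c_n,y_n$ as in Lemma 1(a). Then $\sum_nr_ny_n\le2$ and $\sum_ny_n\ge K$. We treat each group of contents in turn.

(a) For $n\in\mathcal N_1$ we have $\theta_n\le c_n$. Also $\sum_{\mathcal N_1}y_n\le2\varepsilon$.

(b) If $\gamma_n>r_n/\varepsilon$, Lemma 1(c) gives $r_n\le(1+\varepsilon)\theta_n\le(1+\varepsilon)c_n$.

(c) In Case II,
$$\sum_{n\in\mathcal S}(1-y_n)\le|\mathcal S|-K+\sum_{n\notin\mathcal S}y_n\le\varepsilon^{-2}+2\varepsilon^{-3}.$$
So the terms $r_n(1-y_n)$ with $r_n\le\varepsilon^4$ sum to at most $3\varepsilon$. Since $r_n\le c_n+r_n(1-y_n)$, this and (b) give $\sum_{\mathcal N_0}r_n\le\sum_{\mathcal N_0}c_n+O(\varepsilon)$.

(d) Restrict the policy to $\mathcal N'$, regarding the other requests as part of its seed. This is a virtual policy for the unrounded contents of $\mathcal N'$. It has at least $K'$ holes whenever all of $\mathcal N_1$ is cached. By (a), this holds for a limiting fraction at least $1-2\varepsilon$ of the time. In particular, $K'\le|\mathcal N'|$. Theorem 2 and Corollary 3(b) give
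$$V'\le\frac{1+\varepsilon}{1-2\varepsilon}\sum_{n\in\mathcal N'}c_n .$$

Adding these bounds proves the lemma. $\blacksquare$

### C. Proof of Lemma 8

Take a feasible policy $\pi$ for $\mathcal I'$ of cost at most $V'+\varepsilon\le2$. Choose horizons $T\to\infty$, all multiples of $H_0$, along which the limits $c_n,y_n$ exist. Put
$$f_j=\sum_{n\in\mathcal P_j}r_ny_n\le2,\qquad q_j=\lceil(f_j+4\kappa)H\rceil\in[\kappa H,3H].$$

*The pool terms.* We have $\sum_{\mathcal P_j}\gamma_ny_n\le2\eta'\varepsilon^{-4}\le\kappa$, and so $U_j\le\sum_{\mathcal P_j}\gamma_n(1-y_n)+2\kappa$. By Cauchy–Schwarz,
$$\frac{U_j^2}{f_j+4\kappa}\le\sum_{n\in\mathcal P_j}\frac{\gamma_n^2(1-y_n)^2}{r_ny_n}+\frac{(2\kappa)^2}{4\kappa}.$$
A term with $y_n=0$ has $\gamma_n=0$ and is read as zero. Lemma 1(a) and $1/H\le\kappa$ now give
$$\frac{q_j}H+\frac{U_j^2H}{q_j}\le\sum_{n\in\mathcal P_j}c_n+6\kappa. \tag{9}$$

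*A controller.* In each frame, independently, choose a uniformly random window $[iH_0,(i+1)H_0)\subset[0,T]$. Simulate $\pi$ privately up to the start of the window, and then imitate it through the window.

Each pool content that $\pi$ leaves uncached is represented by a token, whose expiry is treated as the next request for that content. Requests for cached pool contents are generated privately. Every content is then requested at its correct rate, so the simulation has the law of $\pi$.

Ignore the quotas for now. By (7), rounded ages in the frame are at most the ages under $\pi$. The expected charge per frame is therefore at most $H_0(\sum_{\text{core}}c_n+o(1))$ as $T\to\infty$.

*The quotas.* Let $X_j$ be the number of tokens of pool $j$ drawn in a frame. Each token either expires in the frame, which is a fetch under $\pi$, or is one of the $K'$ final holes. By (5), $K'\le\kappa H_0$. So for large $T$,
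$$\mathbb EX_j\le(f_j+2\kappa)H_0 .$$
Tokens expire at total rate at most $2K'/\varepsilon\le4\varepsilon^{-5}$. Thus $X_j$ is stochastically at most $K'$ plus a Poisson variable of mean $4\varepsilon^{-5}H_0$, and $\mathbb EX_j^2=O(\varepsilon^{-10}H_0^2)$.

The $R$ frames are independent. By Chebyshev's inequality and a union bound over the pools, the probability of failure is at most
$$\varepsilon^{-2}\cdot\frac{R\cdot O(\varepsilon^{-10}H_0^2)}{(\kappa RH_0)^2}=O(\varepsilon^6).$$
Hence $D(q)/H\le\sum_{\text{core}}c_n+O(\varepsilon^2)$. Adding (9) over the at most $\varepsilon^{-2}$ pools proves the lemma. $\blacksquare$

### D. Proof of Lemma 9

*Size of the problem.* The *type* of a tracked content is $(r_n,\gamma_n)$, and that of an untracked content is $r_n$. Because of the rounding, there are $\mathrm{poly}(1/\varepsilon)$ types. The state need only record:

- for each type, the number of holes and, if it is tracked, the number of copies at each level;
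- for each pool, the numbers of current tokens and of tokens drawn so far.

Failure is one further, absorbing state. There are $\mathrm{poly}(1/\varepsilon)$ counters, each at most $2^{\mathrm{poly}(1/\varepsilon)}$ by (5), (6) and the range of the quotas. Let $\Lambda$ bound the total event rate, and let $c_{\max}$ bound the charge of one transition. The numbers of states, actions and quota vectors, and the quantities $\Lambda$, $c_{\max}$ and $H$, are all at most $2^{\mathrm{poly}(1/\varepsilon)}$.

*Dynamic programming.* Call the multiples of $H_0$ and of the $h_n$ *breakpoints*. Between breakpoints, the problem is time-homogeneous. Suppose event $i$ has rate $\alpha_i(s)$ in state $s$, and action $a$ then has charge $c(s,i,a)$ and leads to $s'(s,i,a)$. Define
$$(\mathcal Av)(s)=\sum_i\alpha_i(s)\min_a\big[c(s,i,a)+v(s'(s,i,a))-v(s)\big].$$

Let $\Delta$ be a power of two that is at most $1/\Lambda$, $H_0$ and every $h_n$. We define $v(t,s)$ backwards in time from the value zero at $H$. On a slot $[k\Delta,(k+1)\Delta)$ with terminal value $v^+$, set
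$$v(t,\cdot)=v^++((k+1)\Delta-t)\,\mathcal Av^+ .$$
The value just before a breakpoint is the minimum, over the allowed transitions, of the charge plus the value just after it. The *greedy* controller uses the minimizing actions in these formulas.

*Error.* Since $\Lambda\Delta\le1$, backward induction gives $0\le v\le v_{\max}:=(\Lambda H+R)c_{\max}$. Within a slot,
$$\|v(t,\cdot)-v^+\|_\infty\le\xi:=\Delta\Lambda(c_{\max}+v_{\max}).$$

Consider the accumulated charge plus $v(t,s_t)$, where $s_t$ is the state at time $t$. Within slots, its drift is at least $-2\Lambda\xi$ under every controller, and at most $2\Lambda\xi$ under the greedy one. At breakpoints it cannot decrease, and the greedy controller leaves it unchanged.

Both $D(q)$ and the expected charge of the greedy controller are therefore within $2\Lambda\xi H$ of the computed initial value. Some $\Delta=2^{-\mathrm{poly}(1/\varepsilon)}$ makes $4\Lambda\xi H\le1$. $\blacksquare$

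### E. Proof of Lemma 10

Since $D(q)\le3H$, the controller fails with probability at most $4\varepsilon^4$.

*Supplying the tokens.* For $n\in\mathcal P_j$ put
$$m_n=\Big\lfloor\frac{U_j}{(1+\varepsilon)q_ju_n}\Big\rfloor\ \ge\ \Big\lfloor\frac{\kappa}{12H\eta'}\Big\rfloor\ \ge\ \frac1\varepsilon. \tag{10}$$
Choose a residue modulo $m_n$ uniformly and independently for each $n$. Content $n$ is *due* in the blocks whose index has that residue. A block is *supplied* if every pool $j$ has at least $q_j$ contents due in it.

In a given block, the number due from pool $j$ is a sum of independent Bernoulli variables with mean $\mu\ge(1+\varepsilon)q_j$. It falls below $q_j$ with probability at most
$$\frac{\mu}{(\mu-q_j)^2}\le\frac{2}{\varepsilon^2q_j}.$$
Since $q_j\ge\varepsilon^{-29}$, a block is unsupplied with probability at most $\varepsilon^4$.

*The run.* Start with every content cached and fresh, and apply the following rules.

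1. In a supplied block, follow the controller. To draw a token, take a due content of that pool not yet used in this block, and discard it if it is cached. The token expires at that content's next request.
2. At the end of every block, discard the unused due contents. Always serve a pool content from the cache when it is present. Otherwise fetch and cache it when it is requested.
3. At the end of every frame, prefetch all tracked contents and all core holes.
4. On failure, prefetch the core holes. For the rest of that block, and throughout an unsupplied block, the core is *idle*: it stays cached and all its requests are served from the cache.
5. Without informing the controller, prefetch each cached tracked content at the multiples of $\varepsilon^{-4}h_n$. Likewise, prefetch each cached untracked content with $\gamma_n>0$ at the multiples of $1/\gamma_n$.

Given the residues and the past, the controller in a supplied block faces exactly the block problem. Distinct tokens in a block are distinct contents, so the cache fits while the controller is running. Thus $\mathbb EG(L)\ge(1-5\varepsilon^4)L$.

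*Cost of the core.* The controller's charges contribute at most $(D(q)+1)/H$ per unit time. The further expected costs per unit time are as follows.

- The prefetches in Rules 3 and 4 cost at most $(|\mathcal T|+2K')/H_0=O(\varepsilon)$.
- By Rule 5, an untracked copy has age at most $1/\gamma_n$. Its periodic prefetches and ageing cost at most $3\gamma_n$. These sum to $O(\varepsilon)$ by (6).
- By Rule 5 and (7), the age of a tracked copy exceeds its rounded age by at most $2h_n$. This error and its periodic prefetches cost at most $4\gamma_n^2h_n+\varepsilon^4/h_n\le6\varepsilon^2\gamma_n$. These sum to $O(\varepsilon)$ by (5).
- While the core is idle, tracked contents incur ageing cost at rate at most $\sum_{\mathcal T}2\gamma_n^2\varepsilon^{-4}h_n\le12\varepsilon^{-3}$. The expected idle fraction is at most $5\varepsilon^4$, so this contributes $O(\varepsilon)$.

*Cost of the pools.* Every fetch of a pool content follows a discard, and there is at most one discard per due block. So the expected fetching cost of content $n$ is at most $1/(m_nH)$ per unit time.

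Fix a block, and suppose the latest earlier due block of $n$ lies $k$ blocks back, extending the pattern to negative indices. Then $k$ is uniform on $\{1,\dots,m_n\}$. The content was uncached at some time in that due block, or was fresh at time $0$ if that block has a negative index. Its age in the present block is therefore at most $(k+1)H$. Hence its expected ageing cost is at most $\gamma_n^2H(m_n+3)$ per unit time.

Using (10) and $\gamma_n\le u_n$,
$$\sum_{n\in\mathcal P_j}\Big(\frac1{m_nH}+\gamma_n^2H(m_n+3)\Big)\le(1+O(\varepsilon))\Big(\frac{q_j}H+\frac{U_j^2H}{q_j}\Big).$$
Adding the costs of the core and the pools, and using $\Phi(q)\le3$, we obtain $\mathbb EC(L)\le(\Phi(q)+O(\varepsilon))L$. $\blacksquare$
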